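\documentclass[onecolumn,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\E}{\mathrm{\bf E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of the mean-square stability criterion for linear systems over a channel with i.i.d.\ transmission delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note considers a single-input single-output feedback loop closed over a channel with bounded i.i.d.\ transmission delays. Lu, Li and Su proved that, when the nominal system $G$ is stable and strictly proper, the loop is mean-square input-output stable if and only if $\|\Phi G\|_2^2<1$, where $\Phi$ is a spectral factor of the channel uncertainty. We prove this by writing the control signal as a finite sum of orthogonal terms. The variance gain of the loop is then a geometric series with ratio $\|\Phi G\|_2^2$, which settles necessity and sufficiency together. The same expansion gives their formula for the asymptotic variance and their criterion for decay of the state covariance.
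\end{abstract}

\section{Introduction}

In a networked control system, random transmission delays can destabilize a loop that would be stable over the averaged channel. For a memoryless random gain, the exact stability threshold is given by the mean-square small gain theorem, which goes back to Willems and Blankenship \cite{WB} (see also \cite{Elia,LS}). Bamieh and Filo \cite{BF} gave an elementary input-output proof. They show that the gain whitens the signal passing through it, derive a feedback equation for the variances, and analyze that equation by small gain arguments. Random delays do not whiten the signal, because the arrivals of one packet at different instants are mutually exclusive events.

For bounded independent and identically distributed (i.i.d.) delays, Lu, Li and Su \cite[Theorem 1]{LLS} proved that the exact condition is $\|\Phi G\|_2^2<1$; they also cite earlier studies of this condition. Their proof passes through ten lemmas. It computes the autocorrelation of the output of the channel uncertainty, rearranges the resulting multiple sums into a variance recursion, inverts a family of Toeplitz matrices, and then treats the two implications separately. The same authors state the criterion for more general random finite impulse responses in \cite[Lemma 2]{LLS21}. They give a multichannel version in \cite{LLS24}, where the channel is described by a power spectral density formula quoted from earlier work.

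The aim of this note is to prove \cite[Theorem 1]{LLS} directly, under its original assumptions: a scalar loop, a stable strictly proper nominal system, bounded i.i.d.\ delays, and a white input independent of them. We index the effect of each packet by the instant at which it is \emph{sent}, and we solve the loop \emph{before} taking expectations. The solution is a finite sum of orthogonal terms, so its variance can be read off. No autocorrelation or spectrum of a signal in the loop is computed, and no feedback equation for variances has to be analyzed. Apart from independence, the proof uses only Parseval's identity and the geometric series.

The expansion itself is a classical device, known as a polynomial chaos expansion. The same second-moment calculation is standard for disordered pinning and polymer models (see, e.g., Caravenna, Sun and Zygouras \cite{CSZ1,CSZ2}). Combining variation of constants with orthogonality is also familiar for stochastic delay equations \cite{AMR}. The stability criteria and the variance formula below are due to \cite{LLS}; the contribution here is their derivation.

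Section \ref{Sec:Problem} fixes the model. Section \ref{Sec:Model} proves the only lemma needed. Section \ref{Sec:MSS} deduces the main theorem and then recovers the other three theorems of \cite{LLS}. Section \ref{Sec:Example} works out an example, and Section \ref{Sec:Conclusion} concludes.

All sequences are real and vanish at negative indices. We write $\delta$ for the unit impulse, $a*b$ for convolution, and $a^{*m}$ for the $m$-fold convolution of $a$, with $a^{*0}=\delta$. For nonnegative sequences, the sum of $a*b$ is the product of the sums of $a$ and $b$, with $0\cdot\infty=0$. For a scalar random sequence $w$, put $\sigma_w^2(k)=\E\{w^2(k)\}$. Finally, $\|G\|_2^2=\frac1{2\pi}\int_{-\pi}^{\pi}|G(e^{j\theta})|^2d\theta$.

\section{Problem Formulation}\label{Sec:Problem}

The model is that of \cite{LLS}. A strictly proper plant $P$ has input $v-u_d$, and a proper controller $K$ maps the plant output to the control signal $u$. Both are scalar, rational and time-invariant. Here $v$ is an external input and $u_d$ is the version of $u$ delivered by the channel, which is empty at time $0$.

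\subsection{The channel with random transmission delays}

The packet $u(n)$ arrives at time $n+\tau_n$.

\begin{assump}\label{A1}
The delays $\tau_0,\tau_1,\dots$ are i.i.d.\ with values in $\{0,\dots,\tau\}$, and $\Pr\{\tau_n=i\}=p_i$.
\end{assump}

The receiver gives a fixed real weight $\alpha_i$ to a packet that is $i$ steps late, so
\[
u_d(k)=\sum_{i=0}^{\tau}\alpha_i\,\delta(\tau_{k-i}-i)\,u(k-i).
\]

\subsection{The mean channel and the channel uncertainty}

Let $H(z)=\sum_{i=0}^\tau\alpha_ip_iz^{-i}$. Put $\omega_n(i)=\alpha_i[\delta(\tau_n-i)-p_i]$ for $0\le i\le\tau$, and $\omega_n(i)=0$ otherwise. The sequence $\omega_n$ has zero mean and is a function of $\tau_n$ alone. The channel output splits as $u_d=Hu+d$, where
\begin{equation}\label{eq:d}
d(k)=\sum_{n=0}^{k}\omega_n(k-n)\,u(n).
\end{equation}
Since $|\omega_n(i)|\le|\alpha_i|$, the triangle inequality in mean square gives
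\begin{equation}\label{eq:dbound}
\sigma_d(k)\le\sum_{i=0}^{\tau}|\alpha_i|\,\sigma_u(k-i).
\end{equation}

Write $\hat\omega_n(z)=\sum_i\omega_n(i)z^{-i}$. The energy spectral density of the uncertainty is the transform of the mean autocorrelation of $\omega_n$, that is, $S_\Omega(z)=\E\{\hat\omega_n(z^{-1})\hat\omega_n(z)\}$. Its spectral factor $\Phi$ is a real polynomial in $z^{-1}$ with $S_\Omega(z)=\Phi(z^{-1})\Phi(z)$. Thus, by definition,
\begin{equation}\label{eq:Phi}
|\Phi(e^{j\theta})|^2=\E\{|\hat\omega_n(e^{j\theta})|^2\}.
\end{equation}

\subsection{The stability problem}

The nominal system is $G=PK/(1+PKH)$. Its impulse response $g$ satisfies $g(0)=0$. When the system starts at rest, the loop consists of \eqref{eq:d} and
\begin{equation}\label{eq:loop}
u=g*v-g*d.
\end{equation}
Stability of $G$ is part of the definition of mean-square stability in \cite{LLS}. \emph{Throughout Sections \ref{Sec:Model} and \ref{Sec:MSS}, Assumption \ref{A1} holds and $G$ is stable.} We set
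\[
J=\|\Phi G\|_2^2 .
\]

\begin{assump}\label{A2}
The input $v$ is independent of the delay sequence. Its samples are uncorrelated and have zero mean, and $\sup_k\sigma_v^2(k)<\infty$.
\end{assump}

The signals $u$ and $d$ are linear in $v$ with coefficients determined by the delays. They therefore have zero mean, and $\sigma_u^2$, $\sigma_d^2$ are their variances.

\begin{definition}
The loop is mean-square input-output stable if the sequences $\sigma_u^2$ and $\sigma_d^2$ are bounded for every input satisfying Assumption \ref{A2}.
\end{definition}

\section{Second-order input-output model of the closed loop}\label{Sec:Model}

Let $\xi_n=g*\omega_n$. This sequence describes one pass of a unit packet, sent at time $n$, through the uncertainty and the nominal system. It has zero mean, is a function of $\tau_n$ alone, and satisfies $\xi_n(0)=0$. Its variance
\[
t(l)=\E\{\xi_n^2(l)\}
\]
does not depend on $n$. By Parseval's identity and \eqref{eq:Phi},
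\begin{equation}\label{eq:t}
\sum_{l\ge0}t(l)=\E\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}|G(e^{j\theta})|^2\,|\hat\omega_n(e^{j\theta})|^2\,d\theta\Big\}=J.
\end{equation}

\begin{lma}\label{lem}
Let $f$ be a sequence of square-integrable random variables, independent of the delay sequence. If $u=f-g*d$ with $d$ given by \eqref{eq:d}, then
\[
\sigma_u^2=s*\sigma_f^2,\qquad\text{where}\quad s=\sum_{m\ge0}t^{*m}\quad\text{satisfies}\quad\sum_{l\ge0}s(l)=\sum_{m\ge0}J^m .
\]
\end{lma}

\begin{proof}
Convolving \eqref{eq:d} with $g$ gives
\[
u(k)=f(k)-\sum_{n=0}^{k-1}\xi_n(k-n)\,u(n).
\]
Substitute this equation into itself until no $u$ remains on the right:
\begin{equation}\label{eq:expansion}
u(k)=\sum_{m=0}^{k}(-1)^m\sum_{0\le n_0<\dots<n_m=k}f(n_0)\prod_{i=0}^{m-1}\xi_{n_i}(n_{i+1}-n_i).
\end{equation}
There is exactly one term for each subset $\{n_0,\dots,n_{m-1}\}$ of $\{0,\dots,k-1\}$, the empty set giving $f(k)$.

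Take two different subsets and an instant $n$ that belongs to only one of them. In the product of the two terms, $\tau_n$ enters through a single factor $\xi_n(\cdot)$, which has zero mean and is independent of the remaining factors. Hence the terms of \eqref{eq:expansion} are orthogonal. The factors within each term are independent, so
\[
\sigma_u^2(k)=\sum_{m=0}^{k}\ \sum_{0\le n_0<\dots<n_m=k}\sigma_f^2(n_0)\prod_{i=0}^{m-1}t(n_{i+1}-n_i).
\]
Because $t(0)=0$, this is $(s*\sigma_f^2)(k)$. By \eqref{eq:t}, the sequence $t^{*m}$ has sum $J^m$.
\end{proof}

\begin{remark}
The sequences $t$ and $s$ are those denoted by $\hat{\mathcal T}$ and $\hat{\mathcal S}$ in \cite{LLS}. The correlations among the entries of $\omega_n$ never have to be written out here, because each term of \eqref{eq:expansion} contains at most one entry of $\xi_n$.
\end{remark}

\section{Mean-square input-output stability and mean-square stability}\label{Sec:MSS}

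\begin{theorem}[{\cite[Theorem 1]{LLS}}]\label{thm:main}
The loop is mean-square input-output stable if and only if $\|\Phi G\|_2^2<1$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem} to \eqref{eq:loop} with $f=g*v$. Since $v$ is white, $\sigma_f^2=g^2*\sigma_v^2$, where $g^2$ is the pointwise square. With $q=s*g^2\ge0$ we obtain
\begin{equation}\label{eq:gain}
\sigma_u^2=q*\sigma_v^2,\qquad \sum_{l\ge0}q(l)=\|G\|_2^2\,(1+J+J^2+\cdots).
\end{equation}
If $J<1$, then $q$ is summable, so $\sigma_u^2$ is bounded, and so is $\sigma_d^2$ by \eqref{eq:dbound}. If $J\ge1$, then $G\ne0$ and the sum is infinite. An input of unit variance then gives $\sigma_u^2(k)=\sum_{l\le k}q(l)\to\infty$.
\end{proof}

This completes the proof of the main theorem. Applying it to each controller gives the stabilizability condition of \cite{LLS}.

\begin{corollary}
Let $\mathcal K$ be the set of proper controllers that stabilize the nominal system. Some $K\in\mathcal K$ makes the loop mean-square input-output stable if and only if $\inf_{K\in\mathcal K}\|\Phi G\|_2^2<1$.
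\end{corollary}

The asymptotic variance is also contained in \eqref{eq:gain}.

\begin{theorem}[{\cite[Theorems 2 and 3]{LLS}}]\label{thm:limit}
Suppose that $J<1$, Assumption \ref{A2} holds, and $\sigma_v^2(k)\to\sigma^2$. Then
\[
\lim_{k\to\infty}\sigma_u^2(k)=\frac{\|G\|_2^2}{1-\|\Phi G\|_2^2}\,\sigma^2 .
\]
\end{theorem}

\begin{proof}
In $\sigma_u^2(k)=\sum_{l\ge0}q(l)\sigma_v^2(k-l)$, the sequence $q$ is summable and $\sigma_v^2$ is bounded. Let $k\to\infty$ and use dominated convergence.
\end{proof}

We now turn to the free response. Let $v=0$ and consider a realization of $G$,
\[
x(k+1)=Ax(k)-Bd(k),\qquad u(k)=Cx(k),
\]
in which every eigenvalue of $A$ has modulus less than one. It need not be minimal.

\begin{assump}\label{A3}
The initial state $x(0)$ is independent of the delay sequence and has zero mean and finite covariance $\Sigma_0$.
\end{assump}

\begin{theorem}[{cf.\ \cite[Theorem 4]{LLS}}]\label{thm:state}
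Let $v=0$ and let Assumption \ref{A3} hold. The covariance of $x(k)$ tends to zero if and only if either $J<1$, or $CA^k\Sigma_0=0$ for all $k\ge0$. In particular, it tends to zero for every such initial state if and only if the loop is mean-square input-output stable.
\end{theorem}

\begin{proof}
The state is linear in $x(0)$ with coefficients determined by the delays, so it has zero mean. Lemma \ref{lem} applies with $f(k)=CA^kx(0)$. The sequence $\sigma_f^2(k)=CA^k\Sigma_0(CA^k)^T$ is summable, and it vanishes identically exactly when $CA^k\Sigma_0=0$ for all $k$.

Suppose that $J<1$ or $\sigma_f^2\equiv0$. Then $\sigma_u^2=s*\sigma_f^2$ is summable, so $\sigma_d(k)\to0$ by \eqref{eq:dbound}. Since $\sum_l\|A^l\|<\infty$, dominated convergence gives
\[
\big(\E\{\|x(k)\|^2\}\big)^{1/2}\le\|A^k\|(\operatorname{tr}\Sigma_0)^{1/2}+\sum_{l\ge0}\|A^lB\|\,\sigma_d(k-1-l)\longrightarrow0 .
\]

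Suppose instead that $J\ge1$ and $\sigma_f^2(n)>0$ for some $n$. As $u=Cx$ and $\sigma_u^2(k+n)\ge s(k)\sigma_f^2(n)$, it suffices to show that $s(k)\not\to0$. The number $\mu=\sum_l l\,t(l)$ is finite because $g$, and hence $t$, decays exponentially. Also $\mu\ge J\ge1$. For $1-1/\mu<\lambda<1$, the inequality $\lambda^l\ge1-l(1-\lambda)$ gives $\sum_lt(l)\lambda^l\ge1-\mu(1-\lambda)>0$. Therefore
\[
(1-\lambda)\sum_{k\ge0}s(k)\lambda^k=(1-\lambda)\sum_{m\ge0}\Big(\sum_{l\ge0}t(l)\lambda^l\Big)^m\ge\frac1\mu .
\]
If $s(k)$ tended to zero, the left side would tend to zero as $\lambda\uparrow1$, a contradiction.

For the last assertion, note that $J\ge1$ forces $C\ne0$, so the covariance does not tend to zero when $\Sigma_0=I$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
The last assertion is \cite[Theorem 4]{LLS}, read as a statement about all initial states. For one fixed initial state the second alternative cannot be dropped, as $\Sigma_0=0$ shows.
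\end{remark}

\section{Numerical Example}\label{Sec:Example}

Take $P=1/(z-1)$, a constant gain $K=\kappa>0$, and a channel with $\tau=1$, $p_0=p_1=\frac12$ and $\alpha_0=\alpha_1=1$. Then $H=\frac12(1+z^{-1})$ and $\hat\omega_n=\pm\frac12(1-z^{-1})$, so $\Phi=\frac12(1-z^{-1})$. The nominal system
\[
G(z)=\frac{\kappa z}{z^2+(\kappa/2-1)z+\kappa/2}
\]
is stable for $\kappa<2$, and in that range
\[
\|G\|_2^2=\frac{\kappa(2+\kappa)}{2(2-\kappa)},\qquad J=\frac{\kappa^2}{2(2-\kappa)}.
\]
By Theorem \ref{thm:main}, the randomness of the delay shrinks the range of stabilizing gains to $0<\kappa<\sqrt5-1$. For $\kappa=1$ and an input of unit variance, Theorem \ref{thm:limit} gives $\sigma_u^2(k)\to3$.

This value can be checked directly. With $w(k)=\tau_{k-1}u(k-1)$ denoting the late packet, the loop reads $u(k+1)=\tau_ku(k)-w(k)+v(k)$. The stationary moments $U=\E\{u^2\}$, $W=\E\{w^2\}$ and $X=\E\{uw\}$ satisfy
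\[
U=\tfrac12U+W-X+1,\qquad W=\tfrac12U,\qquad X=\tfrac12(U-X),
\]
and these equations give $U=3$.

\section{Conclusion}\label{Sec:Conclusion}

For a scalar loop with a stable strictly proper nominal system and bounded i.i.d.\ delays, the control signal is an orthogonal sum indexed by sets of sending instants. The terms that pass $m$ times through the channel uncertainty contribute $\|G\|_2^2\|\Phi G\|_2^{2m}$ to the variance gain. The criterion of Lu, Li and Su is the condition for this geometric series to converge, and their asymptotic variance for a unit-variance input is its sum.

\end{document}
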